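\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Strict Supermultiplicativity for Lexicographic Products]
{A Short Proof of Strict Supermultiplicativity of Shannon Capacity for
Lexicographic Products}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sason showed that the Shannon capacity of a lexicographic product can exceed
the product of the capacities of its factors by an arbitrarily large ratio.
His examples pair the lexicographic powers of the Schl\"{a}fli graph, the
McLaughlin graph, and its second subconstituent with their complements. This
paper gives a shorter proof, with larger ratios in all three families. It
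rests on one observation: words made of overlapping pairs show that the
lexicographic product of any \(n\)-vertex graph with its complement has
capacity at least \(n\). The independence and clique numbers of the three
graphs and their powers are no longer needed. Applied to blocks, the same code
shows that the lexicographic and strong products of any two finite simple
graphs have equal Shannon capacities, which answers Sason's open problem in
the negative.
\end{abstract}

\maketitle

\section{Introduction}

The lexicographic product \(G\circ H\) of two graphs is obtained by
substituting \(H\) for every vertex of \(G\). It has the same vertices as the
strong product \(G\boxtimes H\), and usually more edges. In zero-error
information theory, a graph records which inputs of a channel can be confused,
and a code of length \(t\) is an independent set in its \(t\)-fold strong
power. The Shannon capacity \(\Theta(G)\) is the growth factor, per channel
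use, of the size of the largest code \cite{Shannon56}.

The two classical upper bounds on \(\Theta\) are the theta function
\(\vartheta\) of Lov\'{a}sz \cite{Lovasz79} and the rank bound of Haemers
\cite{Haemers79}. Haemers used the Schl\"{a}fli graph and its complement to
show that \(\Theta\) is not multiplicative under the strong product. The lower
bound in that argument, which also underlies Alon's work on disjoint unions
\cite{Alon98}, is that the diagonal \(\{(v,v)\}\) is independent in
\(G\boxtimes\overline{G}\). This does not carry over to
\(G\circ\overline{G}\), where the diagonal induces a copy of \(G\).

Sason \cite{Sason26} proved that multiplicativity nevertheless fails for the
lexicographic product. For a graph \(X\) and an integer \(m\geq1\), let
\(X_m\coloneqq X^{\circ m}\) be its \(m\)-fold lexicographic power, and let
\begin{align}
\label{eq: R}
R_X(m)\coloneqq
\frac{\min\bigl\{\Theta(X_m\circ\overline{X_m}),\,
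\Theta(\overline{X_m}\circ X_m)\bigr\}}
{\Theta(X_m)\,\Theta(\overline{X_m})}.
\end{align}
Write \(S\) for the Schl\"{a}fli graph, \(M\) for the McLaughlin graph, and
\(L\) for the second subconstituent of \(M\). His main result
\cite[Theorem~7]{Sason26} is that, for all \(m\geq1\),
\begin{align}
\label{eq: Sason}
R_S(m)\geq\bigl(\tfrac{54}{49}\bigr)^{m/2},\quad
R_M(m)\geq\bigl(\tfrac{1210}{529}\bigr)^{m/2},\quad
R_L(m)\geq\bigl(\tfrac{126}{121}\bigr)^{m/2}.
\end{align}
Thus the ratio exceeds \(1\) throughout each of three infinite families, and
is unbounded in each.

The proof in \cite{Sason26} starts from the words
\(\bigl((a,v),(v,b)\bigr)\), where \(v\) is any vertex of an \(n\)-vertex
graph \(G\), and \(a\) and \(b\) range over a maximum independent set and a
maximum clique, respectively. They give
\begin{align}
\label{eq: old bound}
\Theta(G\circ\overline{G})\geq\sqrt{n\,\alpha(G)\,\omega(G)}.
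\end{align}
To apply \eqref{eq: old bound}, that proof shows that \(\alpha\) and
\(\omega\) are multiplicative under lexicographic products, and takes their
values for \(S\), \(M\), and \(L\) from the literature. It also uses a second
code construction to evaluate \(\Theta(X_m)\).

The purpose of the present paper is to prove \eqref{eq: Sason} without these
ingredients. We keep Sason's idea of sending a vertex twice, first as an inner
and then as an outer coordinate, but we repeat it along a chain whose ends are
fixed:
\[
(o,v_1),\ (v_1,v_2),\ \ldots,\ (v_{t-1},v_t),\ (v_t,o).
\]
Two such words can be told apart at the first \(v_i\) where they differ. Hence
\eqref{eq: old bound} is replaced by
\[
\Theta(G\circ\overline{G})\geq n,
\]
and the numerator of \eqref{eq: R} is bounded by counting vertices. For the
denominator we use the bounds of Haemers and Lov\'{a}sz, as Sason does, and we
prove the required forms in a few lines. The only facts used about \(S\),
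\(M\), and \(L\) are their parameters as strongly regular graphs. The three
bounds in \eqref{eq: Sason} improve to \((9/7)^m\), \((55/23)^m\), and
\((18/11)^m\); see Theorem~\ref{theorem: main}.

Although the proof of \eqref{eq: Sason} does not need it, the same chain also
gives
\begin{align}
\label{eq: identity}
\Theta(G\circ H)=\Theta(H\circ G)=\Theta(G\boxtimes H)
\end{align}
for all finite simple graphs \(G\) and \(H\). This recovers the general bounds
of \cite[Theorem~6]{Sason26} and settles the problem posed in
\cite[Section~6]{Sason26}. Vrana \cite[Section~4.4]{Vrana21} had noted that
\eqref{eq: identity} would follow if every point of the asymptotic spectrum of
graphs were multiplicative under the lexicographic product. We neither use nor
prove that hypothesis. As for the method, spreading each message over two
consecutive blocks is familiar from block Markov coding \cite{CoverE79}, and a
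first-difference argument is applied to codes for complete joins in
\cite[Section~25.1]{Chen26}.

Section~\ref{section: preliminaries} fixes the notation.
Section~\ref{section: main} proves \eqref{eq: Sason} in its stronger form, and
Section~\ref{section: problem} proves \eqref{eq: identity}.

\section{Preliminaries}
\label{section: preliminaries}

\subsection{Graph products}

All graphs are finite and simple, with at least one vertex. Two vertices of
\(G\) are \emph{separated}, written \(u\perp_G v\), if they are distinct and
nonadjacent. We omit the subscript when the graph is clear. Any two distinct
vertices are separated in exactly one of \(G\) and \(\overline{G}\).

\begin{definition}[Lexicographic and strong products]
The graphs \(G\circ H\) and \(G\boxtimes H\) have vertex set
\(V(G)\times V(H)\), and are determined by
\begin{align}
\label{eq: lex}
(g,h)\perp_{G\circ H}(g',h')
&\iff g\perp_G g'\ \vee\ \bigl(g=g'\ \wedge\ h\perp_H h'\bigr),\\
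\label{eq: strong}
(g,h)\perp_{G\boxtimes H}(g',h')
&\iff g\perp_G g'\ \vee\ h\perp_H h'.
\end{align}
\end{definition}

Thus two distinct words in \(V(G)^m\) are separated in the strong power
\(G^{\boxtimes m}\) when they are separated in \emph{some} coordinate. They
are separated in the lexicographic power \(G^{\circ m}\) when they are
separated in the \emph{first} coordinate where they differ. In particular,
\begin{align}
\label{eq: complement}
\overline{G^{\circ m}}=(\overline{G})^{\circ m}.
\end{align}

\subsection{Shannon capacity}

\begin{definition}[Codes and capacity]
A \emph{code of length \(t\)} for \(G\) is a set of pairwise separated
vertices of \(G^{\boxtimes t}\). The largest size of such a code is
\(\alpha(G^{\boxtimes t})\), and the \emph{Shannon capacity} of \(G\) is
\[
\Theta(G)\coloneqq\sup_{t\geq1}\alpha(G^{\boxtimes t})^{1/t}.
\]
\end{definition}

By the description of the two powers above, a code of length \(t\) for
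\(G^{\circ m}\) is a code of length \(mt\) for \(G\). Hence
\begin{align}
\label{eq: power}
\Theta(G^{\circ m})\leq\Theta(G)^m.
\end{align}

\subsection{Strongly regular graphs}

The graphs \(\overline{S}\), \(M\), and \(L\) are strongly regular, with the
parameters \((n,k,\lambda,\mu)\) listed in Table~\ref{table: parameters}; see
\cite[Sections~10.10, 10.61, and~10.48]{BrouwerVM22}. For such a graph, the
adjacency eigenvalues other than the degree \(k\) are the roots \(r>s\) of
\(x^2-(\lambda-\mu)x-(k-\mu)\). The multiplicity \(f\) of \(r\) is determined
by the trace equation \(k+fr+(n-1-f)s=0\). This gives the remaining columns of
the table.

\begin{table}[ht]
\centering
\caption{Parameters and eigenvalues of the three graphs.}
\label{table: parameters}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Graph & \((n,k,\lambda,\mu)\) & \(r\) & \(s\) & \(f\)\\
\hline\hline
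\(\overline{S}\) & \((27,10,1,5)\) & \(1\) & \(-5\) & \(20\)\\
\hline
\(M\) & \((275,112,30,56)\) & \(2\) & \(-28\) & \(252\)\\
\hline
\(L\) & \((162,56,10,24)\) & \(2\) & \(-16\) & \(140\)\\
\hline
\end{tabular}
\end{table}

\section{Strict supermultiplicativity for lexicographic graph products}
\label{section: main}

The first proposition bounds the numerator of \eqref{eq: R}.

\begin{proposition}
\label{proposition: chain}
Every graph \(G\) on \(n\) vertices satisfies
\(\Theta(G\circ\overline{G})\geq n\).
\end{proposition}

\begin{proof}
Fix a vertex \(o\) and an integer \(t\geq1\). Given
\((v_1,\ldots,v_t)\in V(G)^t\), put \(v_0=v_{t+1}=o\) and form the word
\[
\bigl((v_0,v_1),\,(v_1,v_2),\,\ldots,\,(v_t,v_{t+1})\bigr).
\]
For two distinct sequences, let \(i\) be the first index with
\(v_i\neq v'_i\). We apply \eqref{eq: lex}. If \(v_i\perp_G v'_i\), then
\((v_i,v_{i+1})\perp(v'_i,v'_{i+1})\). Otherwise
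\(v_i\perp_{\overline{G}}v'_i\), and then
\((v_{i-1},v_i)\perp(v'_{i-1},v'_i)\) because \(v_{i-1}=v'_{i-1}\).
The \(n^t\) words therefore form a code of length \(t+1\) for
\(G\circ\overline{G}\). So \(\Theta(G\circ\overline{G})\geq n^{t/(t+1)}\), and
we let \(t\to\infty\).
\end{proof}

The second proposition bounds the denominator. Its two inequalities are
instances of Haemers' rank bound \cite{Haemers79} and Lov\'{a}sz's eigenvalue
bound \cite[Theorem~9]{Lovasz79}. We include their standard proofs to keep the
argument self-contained.

\begin{proposition}
\label{proposition: spectral}
Let \(X\) be a \(k\)-regular graph on \(n\) vertices whose second largest
adjacency eigenvalue \(r\) is positive and has multiplicity \(f\). Then
\[
\Theta(X)\leq n-f,
\qquad
\Theta(\overline{X})\leq\frac{n(r+1)}{n-k+r}.
\]
\end{proposition}

\begin{proof}
Let \(A\) be the adjacency matrix of \(X\), let \(J\) be the all-ones matrix,
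and put \(B\coloneqq rI-A\) and \(C\coloneqq B+J\).

The matrix \(B\) has rank \(n-f\), has diagonal entries \(r\), and vanishes on
the pairs separated in \(X\). A code of length \(t\) and size \(a\) for \(X\)
thus indexes a principal submatrix \(r^tI_a\) of the Kronecker power
\(B^{\otimes t}\). Comparing ranks gives \(a\leq(n-f)^t\).

The matrix \(C\) has diagonal entries \(r+1\) and vanishes on the pairs
separated in \(\overline{X}\). Let \(\beta\coloneqq(n-k+r)/n>0\). Then
\(P\coloneqq C-\beta J\) annihilates the all-ones vector and agrees with
\(rI-A\) on its orthogonal complement, so \(P\succeq0\). Expanding
\((\beta J+P)^{\otimes t}\) into positive semidefinite terms shows that
\(C^{\otimes t}\succeq\beta^tJ^{\otimes t}\). If \(x\) is the indicator vector
of a code of length \(t\) and size \(a\) for \(\overline{X}\), then
\[
(r+1)^t a=x^{\mathsf T}C^{\otimes t}x\geq\beta^t a^2,
\]
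so \(a\leq\bigl((r+1)/\beta\bigr)^t\).
\end{proof}

\begin{theorem}[Strict supermultiplicativity]
\label{theorem: main}
Let \(X\) be a \(k\)-regular graph on \(n\) vertices whose second largest
adjacency eigenvalue \(r\) is positive and has multiplicity \(f\). Then, for
every \(m\geq1\),
\begin{align}
\label{eq: general ratio}
R_X(m)=R_{\overline{X}}(m)\geq
\left(\frac{n-k+r}{(r+1)(n-f)}\right)^{m}.
\end{align}
In particular, for every \(m\geq1\),
\begin{align}
\label{eq: three ratios}
R_S(m)\geq\Bigl(\frac{9}{7}\Bigr)^{m},\qquad
R_M(m)\geq\Bigl(\frac{55}{23}\Bigr)^{m},\qquad
R_L(m)\geq\Bigl(\frac{18}{11}\Bigr)^{m},
\end{align}
and \eqref{eq: Sason} holds. For each \(X\in\{S,M,L\}\), the family
\(\{X_m:m\geq1\}\) is countably infinite, each of its members \(G\) satisfies
\[
\min\bigl\{\Theta(G\circ\overline{G}),\,\Theta(\overline{G}\circ G)\bigr\}
>\Theta(G)\,\Theta(\overline{G}),
\]
and the ratio of the two sides tends to infinity with \(m\).
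\end{theorem}

\begin{proof}
The equality in \eqref{eq: general ratio} follows from
\eqref{eq: complement}. By Proposition~\ref{proposition: chain}, applied to
\(X_m\) and to \(\overline{X_m}\), the numerator of \eqref{eq: R} is at least
\(n^m\). By \eqref{eq: complement}, \eqref{eq: power}, and
Proposition~\ref{proposition: spectral}, the denominator is at most
\[
\bigl(\Theta(X)\,\Theta(\overline{X})\bigr)^m
\leq n^m\left(\frac{(r+1)(n-f)}{n-k+r}\right)^m.
\]
This proves \eqref{eq: general ratio}. The three rows of
Table~\ref{table: parameters} give the bases
\[
\frac{18}{2\cdot7}=\frac97,\qquad
\frac{165}{3\cdot23}=\frac{55}{23},\qquad
\frac{108}{3\cdot22}=\frac{18}{11},
\]
which proves \eqref{eq: three ratios}. Their squares are \(81/49\),
\(3025/529\), and \(324/121\), so \eqref{eq: Sason} follows. The last
assertions hold because each base exceeds \(1\) and the graphs \(X_m\) have
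distinct orders.
\end{proof}

\begin{remark}
The upper bounds on \(\Theta(X)\,\Theta(\overline{X})\) used here are \(21\),
\(115\), and \(99\), exactly as in \cite[Proposition~4]{Sason26}. The
improvement comes entirely from Proposition~\ref{proposition: chain}. In a
word of length two, the two end symbols occupy half of the four available
places, so they must carry information. This is why \cite{Sason26} needs large
independent sets and cliques, such as the independent sets of sizes \(22\) in
\(M\) and \(21\) in \(L\). In a long chain the ends are negligible and can be
held fixed.
\end{remark}

\section{Solution of the open problem on graph-product capacities}
\label{section: problem}

Sason \cite[Section~6]{Sason26} asks whether \(\Theta(G\boxtimes H)\) can
exceed both \(\Theta(G\circ H)\) and \(\Theta(H\circ G)\). The code in
Proposition~\ref{proposition: chain} arises from the diagonal of
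\(G\boxtimes\overline{G}\) by delaying each outer coordinate by one step.
Delaying an arbitrary code in the same way shows that the answer is no.

\begin{theorem}[Equality of the capacities]
\label{theorem: identity}
For all finite simple graphs \(G\) and \(H\),
\[
\Theta(G\circ H)=\Theta(H\circ G)=\Theta(G\boxtimes H).
\]
\end{theorem}

\begin{proof}
Since \(G\boxtimes H\cong H\boxtimes G\), it is enough to treat \(G\circ H\).
By \eqref{eq: lex} and \eqref{eq: strong}, every code for \(G\circ H\) is a
code for \(G\boxtimes H\), so \(\Theta(G\circ H)\leq\Theta(G\boxtimes H)\).

For the converse, let \([\mathbf g,\mathbf h]\) denote the word of length
\(d\) obtained by pairing \(\mathbf g\in V(G)^d\) and \(\mathbf h\in V(H)^d\)
coordinate by coordinate. Let \(\mathcal C\) be a largest code of length \(d\)
for \(G\boxtimes H\). Fix \(t\geq1\), \(\mathbf g_0\in V(G)^d\), and
\(\mathbf h_{t+1}\in V(H)^d\). To each sequence
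\([\mathbf g_1,\mathbf h_1],\ldots,[\mathbf g_t,\mathbf h_t]\) of words of
\(\mathcal C\), assign the concatenation
\[
[\mathbf g_0,\mathbf h_1]\,[\mathbf g_1,\mathbf h_2]\cdots
[\mathbf g_t,\mathbf h_{t+1}].
\]
For two distinct sequences, let \(i\) be the first index at which they differ.
By \eqref{eq: strong}, either \(\mathbf g_i\) and \(\mathbf g'_i\), or
\(\mathbf h_i\) and \(\mathbf h'_i\), are separated in some coordinate \(j\).
In the first case, the blocks \([\mathbf g_i,\mathbf h_{i+1}]\) and
\([\mathbf g'_i,\mathbf h'_{i+1}]\) have their \(j\)-th letters separated in
\(G\circ H\), by \eqref{eq: lex}. In the second case, the same holds for
\([\mathbf g_{i-1},\mathbf h_i]\) and \([\mathbf g'_{i-1},\mathbf h'_i]\),
because \(\mathbf g_{i-1}=\mathbf g'_{i-1}\).

We have obtained a code of length \(d(t+1)\) and size \(|\mathcal C|^t\) for
\(G\circ H\). Letting \(t\to\infty\) gives
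\(\Theta(G\circ H)\geq|\mathcal C|^{1/d}\), and taking the supremum over \(d\)
completes the proof.
\end{proof}

The next corollary contains the bounds of \cite[Theorem~6]{Sason26}, and
evaluates the numerator of \eqref{eq: R} for the three families. It uses three
results of Lov\'{a}sz \cite[Theorems~1, 7, and~8]{Lovasz79}: the bound
\(\Theta\leq\vartheta\), the identity
\(\vartheta(G\boxtimes H)=\vartheta(G)\,\vartheta(H)\), and the identity
\(\vartheta(G)\,\vartheta(\overline{G})=|V(G)|\) for vertex-transitive \(G\).

\begin{corollary}
For all finite simple graphs \(G\) and \(H\),
\begin{align}
\label{eq: bounds}
\Theta(G)\,\Theta(H)\leq\Theta(G\circ H)=\Theta(H\circ G)
=\Theta(G\boxtimes H)\leq\vartheta(G)\,\vartheta(H).
\end{align}
If \(G\) is vertex-transitive, then
\begin{align}
\label{eq: transitive}
\Theta(G\circ\overline{G})=\Theta(\overline{G}\circ G)=|V(G)|.
\end{align}
\end{corollary}

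\begin{proof}
By \eqref{eq: strong}, the product of codes of length \(t\) for \(G\) and
\(H\) is a code of length \(t\) for \(G\boxtimes H\). The supremum defining
\(\Theta\) is a limit by Fekete's lemma, so
\(\Theta(G)\,\Theta(H)\leq\Theta(G\boxtimes H)\).
Theorem~\ref{theorem: identity} and the first two results of Lov\'{a}sz now
give \eqref{eq: bounds}. Combining \eqref{eq: bounds} with the third result
and Proposition~\ref{proposition: chain} gives \eqref{eq: transitive}.
\end{proof}

The graphs \(S\), \(M\), and \(L\) are vertex-transitive \cite{BrouwerVM22},
and hence so are their lexicographic powers. For the candidates proposed in
\cite[Section~6]{Sason26}, the capacities of \(X_m\circ\overline{X_m}\) and
\(\overline{X_m}\circ X_m\) are therefore exactly \(27^m\), \(275^m\), and
\(162^m\), respectively.

\end{document}
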